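\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sm}{smin}

\begin{document}
\title{Deterministic Weakly Submodular Maximization subject to a\\ Matroid Constraint: Beyond the Square Root of the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a nondecreasing set function with a fixed submodularity ratio $\gamma\in(0,1)$ and a matroid of rank $r$, the greedy algorithm has approximation factor $\Theta(r^{-1/2})$. To our knowledge, no better factor has been published for any efficient deterministic algorithm. We first show that interleaving greedy steps with swaps gives the factor $\gamma^2/(2.13(\gamma r)^{\nu}+1.5)$, where $\nu=\frac{1-\gamma}{2-\gamma}<\frac12$. This algorithm is deterministic, evaluates the function only on independent sets, and needs only a logarithmic factor more evaluations than greedy. We then show that the exponent is optimal in this model: no deterministic algorithm that evaluates polynomially many independent sets can guarantee more than $O(r^{-\nu}\ln^9 r)$, even on a partition matroid.
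\end{abstract}

\section{Introduction}
Many selection tasks, such as choosing predictors in a regression or allocating goods, ask for an independent set of a matroid that maximizes a nondecreasing set function. When the function is submodular, the greedy algorithm and local search both achieve the factor $1/2$~\cite{fnw}. The optimal factor $1-1/e$ is attained with randomization~\cite{ccpv}, and deterministic algorithms come arbitrarily close to it~\cite{bf}.

Objectives that are not submodular are often described by their submodularity ratio $\gamma$~\cite{dk}. Here the known randomized and deterministic guarantees are far apart. With randomization, Chen et al.~\cite{cfk} obtained the factor $(1+1/\gamma)^{-2}$ for every matroid, and Fu et al.~\cite{fu} recently improved this constant. Thiery and Ward~\cite{tw} gave guarantees that involve a second parameter. Without randomization, Gatmiry and Gomez-Rodriguez~\cite{gg} proved that greedy achieves $0.4\gamma^2/(\sqrt{\gamma r}+1)$, where $r$ is the rank. Feldman and Ward~\cite{fw} showed that greedy has no constant factor, and Zhang et al.~\cite{zhang} determined its worst case to be
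\begin{equation}\label{eq:greedy}
\Theta\Big(\max\Big\{\frac{\gamma}{r},\ \frac{\gamma^2}{1+\sqrt{\gamma(1-\gamma)r}}\Big\}\Big).
\end{equation}
A better dependence on the rank therefore requires a different algorithm. Throughout, let
\[
\nu=\frac{1-\gamma}{2-\gamma}.
\]
We prove two results.
\begin{itemize}
\item[(i)] A deterministic greedy algorithm with swaps achieves the factor $\gamma^2/(2.13(\gamma r)^\nu+1.5)$ (Theorem~\ref{thm:main}). For every fixed $\gamma\in(0,1)$, this exceeds Eq.~\ref{eq:greedy} by a power of $r$. For instance, $r^{-1/2}$ becomes $r^{-1/3}$ at $\gamma=1/2$ and $r^{-1/11}$ at $\gamma=0.9$.
\item[(ii)] The exponent $\nu$ is optimal among deterministic algorithms that evaluate the function only on independent or nearly independent sets, even if they make $\exp(r^{o(1)})$ evaluations (Theorem~\ref{thm:lower}).
\end{itemize}
Access to independent sets only is known as the weak oracle model~\cite{hkmy}. It suffices to run greedy, the algorithm of~\cite{cfk}, and our algorithm. Result (ii) does not cover algorithms that evaluate arbitrary sets.

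\xhdr{Notation}
The ground set $\V$ has $n$ items. The objective $F$ is nondecreasing with $F(\emptyset)=0$, and $\OPT$ is its largest value on an independent set. We write $\rho_\Omega(S)=F(S\cup\Omega)-F(S)$ and $\rho_v=\rho_{\{v\}}$, and we abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ by $S+v$ and $S-v$. The symmetric difference is denoted by $\oplus$. For a vector $w$, we let $w(S)=\sum_{j\in S}w_j$.

\section{Preliminaries}
We recall the two notions that define the problem. We then bound the total loss caused by removing single items from a set.

\begin{definition}
A matroid $(\V,\I)$ consists of a nonempty family $\I$ of subsets of $\V$, called independent, that is closed under taking subsets and has the following property: if $X,Y\in\I$ and $|X|<|Y|$, then $X+v\in\I$ for some $v\in Y\setminus X$. The maximal independent sets are the bases, and their common size is the rank.
\end{definition}

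\begin{definition}
For $\gamma\in(0,1]$, a nondecreasing function $F$ is $\gamma$-weakly submodular if $\sum_{v\in\Omega\setminus S}\rho_v(S)\ge\gamma\rho_\Omega(S)$ for all $\Omega,S\subseteq\V$.
\end{definition}

\begin{proposition}[Brualdi~\cite{bru}]\label{prop:exchange}
For any two bases $B$ and $O$, there is a bijection $\pi:O\setminus B\to B\setminus O$ such that $B-\pi(v)+v\in\I$ for all $v\in O\setminus B$.
\end{proposition}

\begin{proposition}\label{prop:loss}
Let $F$ be $\gamma$-weakly submodular and let $|S|=k\ge1$. Then
\[
\sum_{a\in S}\rho_a(S-a)\le\beta_kF(S),\qquad\text{where}\quad
\beta_k=k\prod_{i=2}^k\Big(1-\frac\gamma i\Big)\le1.13\,k^{1-\gamma}.
\]
\end{proposition}
\begin{proof}
Let $D_i$ be the average of $F(S)-F(S\setminus J)$ over all $J\subseteq S$ of size $i$. Averaging the inequality $\sum_{v\in J}\rho_v(S\setminus J)\ge\gamma\rho_J(S\setminus J)$ over these sets gives $i(D_i-D_{i-1})\ge\gamma D_i$. Thus $D_{i-1}\le(1-\gamma/i)D_i$. The first claim follows because the sum in the statement is $kD_1$ and $D_k=F(S)$.

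For the second claim, note that $\beta_k=\Gamma(k+1-\gamma)/(\Gamma(k)\Gamma(2-\gamma))$. Log-convexity gives $\Gamma(k+1-\gamma)\le k^{1-\gamma}\Gamma(k)$, and $\Gamma\ge0.8856$ on $[1,2]$.
\end{proof}

\xhdr{Remarks}
The averaging recursion is the one in Lemma 2.3 of Chen et al.~\cite{cfk}, who adapt an argument of Elenberg et al.~\cite{edfk}. Sums of removal losses are the subject of the upper submodularity ratio of Thiery and Ward~\cite{tw}, who show that this ratio can be of order $k^{1-\gamma}$.

\section{Approximation Guarantees}
Greedy loses value when optimal items that it has blocked later acquire large marginal gains. Algorithm~\ref{alg} performs swaps after every greedy step. Once no swap helps, the gains of the blocked items are controlled by removal losses, to which Proposition~\ref{prop:loss} applies. We first analyze the algorithm and then prove that its exponent is optimal.

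\begin{algorithm}[h]
\caption{Greedy algorithm with swaps}\label{alg}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$, $S_0\leftarrow\emptyset$
\FOR{$k=1,\dots,r$}
\STATE Add to $S$ an item $v\notin S$ that maximizes $F(S+v)$ subject to $S+v\in\I$.
\REPEAT
\STATE For each $v\notin S$ such that $\{a\in S:S-a+v\in\I\}$ is nonempty, let $a(v)$ minimize $\rho_a(S-a)$ over this set.
\STATE If $F(S-a(v)+v)>(1+1/r)F(S)$ for some $v$, set $S\leftarrow S-a(v)+v$ for one such $v$.
\UNTIL{no swap is made}
\STATE $S_k\leftarrow S$
\ENDFOR
\RETURN $S_r$
\end{algorithmic}
\end{algorithm}

\subsection{Greedy algorithm with swaps}
\begin{theorem}\label{thm:main}
Let $F$ be $\gamma$-weakly submodular and let the matroid have rank $r\ge1$. Algorithm~\ref{alg} returns a base $S_r$ with
\[
F(S_r)\ge\max\Big\{\frac\gamma r,\ \frac{\gamma^2}{2.13\,(\gamma r)^{\nu}+1.5}\Big\}\,\OPT .
\]
It makes $O(nr\ln(2r/\gamma))$ evaluations of $F$, all on independent sets, and $O(nr^2\ln(2r/\gamma))$ independence tests.
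\end{theorem}
\begin{proof}
If $\OPT=0$, no swap is made and the claims are immediate. Otherwise, weak submodularity at $\emptyset$ shows that the first item selected has value at least $\gamma\,\OPT/r$. The value of $S$ never decreases, which gives the factor $\gamma/r$. It also shows that there are at most $\ln(r/\gamma)/\ln(1+1/r)\le(r+1)\ln(r/\gamma)$ swaps in total. Each greedy step and each pass of the inner loop takes $O(n)$ evaluations and $O(nr)$ independence tests, which proves the complexity bounds.

The second factor rests on the following lemma, proven in Appendix~\ref{app:key}. We set $\beta_0=0$.

\begin{lemma}\label{lem:key}
For $0\le k<r$,
\[
\gamma\big(\OPT-F(S_k)\big)\le(r-k)\big(F(S_{k+1})-F(S_k)\big)+\frac1\gamma\Big((2-\gamma)\beta_k+\frac kr\Big)F(S_k).
\]
\end{lemma}

Fix $1\le t\le r$ and sum the lemma over $k=0,\dots,t-1$. The first terms on the right add up to at most $rF(S_r)$. For $k\ge1$ we have $k\beta_{k+1}=(k+1-\gamma)\beta_k$, so $(2-\gamma)\beta_k=k\beta_{k+1}-(k-1)\beta_k$. Hence $\sum_{k<t}(2-\gamma)\beta_k=(t-1)\beta_t$. Using $F(S_k)\le F(S_r)$, we obtain
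\[
\gamma t\,\OPT\le\Big(\gamma t+r+\frac{(t-1)\beta_t}{\gamma}+\frac{t}{2\gamma}\Big)F(S_r).
\]
Multiplying by $\gamma/t$ and applying Proposition~\ref{prop:loss} gives
\[
\gamma^2\,\OPT\le\Big(1.5+\frac{\gamma r}{t}+1.13\,(t-1)t^{-\gamma}\Big)F(S_r).
\]
Finally, let $x=(\gamma r)^{1/(2-\gamma)}\le r$ and $t=\lceil x\rceil$. Both $\gamma r/t$ and $(t-1)t^{-\gamma}$ are then at most $x^{1-\gamma}=(\gamma r)^\nu$.
\end{proof}

\xhdr{Remarks}
\begin{itemize}
\item[(i)] The factor in Theorem~\ref{thm:main} is strictly larger than that of~\cite{gg} for all $\gamma$ and $r$. If $\gamma r\ge1$, this follows from $\nu<1/2$. Otherwise, it follows from $\gamma/r>\gamma^2$. The algorithm does not need to know $\gamma$.
\item[(ii)] Since $(\gamma r)^\nu\le e^{1/e}(1+\sqrt{\gamma(1-\gamma)r})$, the factor is always at least an absolute constant times Eq.~\ref{eq:greedy}. For fixed $\gamma<1$, it is larger by a factor of order $r^{\gamma/(4-2\gamma)}$. The explicit constants of~\cite{zhang} can be better at moderate ranks, and running both algorithms gives both guarantees.
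\item[(iii)] Swap-based local search on matroids goes back to~\cite{fnw}. The analyses of greedy in~\cite{gg,zhang} also balance early progress against the gains of blocked items. The improvement here comes from keeping every intermediate solution locally optimal, so that Proposition~\ref{prop:loss} is needed only for sets of size at most about $r^{1/(2-\gamma)}$.
\end{itemize}

\subsection{Optimality of the exponent}
Let $\mathcal M_r$ be the partition matroid whose ground set consists of $r$ disjoint pairs and whose independent sets contain at most one item of each pair. Call a set \emph{$d$-feasible} if it can be made independent by removing at most $d$ items.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $r\ge2$, $N\ge1$ and $d\ge0$, and consider a deterministic algorithm for $\mathcal M_r$ that makes at most $N$ evaluations, all on $d$-feasible sets. There is a $\gamma$-weakly submodular function $F$ with $\OPT>0$ on which the output $S$ of the algorithm satisfies
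\[
F(S)\le C_\gamma\,\big(d+\ln(rN)\big)^9\,r^{-\nu}\,\OPT .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and we outline it here. We build $F$ while the algorithm runs, as a soft minimum of a growing list of weakly submodular functions. The difficulty is that adding a function to the list must not alter earlier answers.

Each function on the list has the form $H+A$. The \emph{envelope} $H$ increases over time. The term $A$ is large on a random base but negligible on nearly independent sets that almost contain a \emph{core}, that is, a large intersection of a few queries. We show that every large query almost contains a core at a moment when its envelope value is still about to rise by a definite margin. The function added at that moment keeps the value of the query low. Because of the margin, functions added after the query is answered have almost no effect on it.

\begin{corollary}
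Fix $\gamma\in(0,1)$. On matroids of rank $r$, the best factor achievable by deterministic algorithms that evaluate polynomially many sets, all independent, is $\Omega(r^{-\nu})$ and $O(r^{-\nu}\ln^9r)$.
\end{corollary}

\xhdr{Remarks}
The proof uses three known devices: an adaptive resisting oracle~\cite{ny}, random shifts that limit near-ties, as in graph decompositions~\cite{ls,mpx}, and Maurey's sparsification by sampling~\cite{pis}.

\section{Applications}
\xhdr{Social welfare allocation}
In this application from~\cite{gg}, $m$ goods are divided among players with $\gamma$-weakly submodular utilities. Allocations are the independent sets of a partition matroid of rank $m$ on the pairs (good, player). The total utility is $\gamma$-weakly submodular, since the defining inequality is preserved under sums. For fixed $\gamma$, Theorem~\ref{thm:main} raises the deterministic guarantee from $\Omega(m^{-1/2})$ to $\Omega(m^{-\nu})$.

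\xhdr{Subset selection in regression}
For predictors with unit variance and a nonsingular covariance matrix, the $R^2$ objective is $\gamma$-weakly submodular with $\gamma$ equal to the smallest eigenvalue of that matrix~\cite{dk}. Theorem~\ref{thm:main} therefore applies under any matroid constraint on the predictors. The algorithm only fits models that satisfy the constraint.

\section{Conclusions}
Adding swaps to the greedy algorithm lowers the exponent of the rank in its approximation factor from $1/2$ to $(1-\gamma)/(2-\gamma)$. This exponent is optimal for efficient deterministic algorithms that evaluate only independent or nearly independent sets. We do not know whether evaluating sets far from independent permits a smaller exponent. We have also not tried to optimize the logarithmic factor in Theorem~\ref{thm:lower}.

\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
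Write $S=S_k$ and let $O$ be an optimal base. Extend $S$ to a base $B=S\cup R$ with $R\subseteq O\setminus S$ and $|R|=r-k$. By monotonicity and weak submodularity,
\[
\gamma(\OPT-F(S))\le\sum_{v\in R}\rho_v(S)+\sum_{v\in O\setminus B}\rho_v(S).
\]
Every $v\in R$ is a candidate in the next greedy step, and swaps only increase the value. The first sum is therefore at most $(r-k)(F(S_{k+1})-F(S))$.

Let $\pi:O\setminus B\to B\setminus O\subseteq S$ be given by Proposition~\ref{prop:exchange}, and fix $v\in O\setminus B$. Since $S-\pi(v)+v$ is independent, $a=a(v)$ is defined and $\rho_a(S-a)\le\rho_{\pi(v)}(S-\pi(v))$. The last pass made no swap, so $\rho_v(S-a)\le\rho_a(S-a)+F(S)/r$. As in the local search analysis of~\cite{tw}, we apply weak submodularity to the pair $\{a,v\}$:
\[
\gamma\big(\rho_a(S-a)+\rho_v(S)\big)=\gamma\rho_{\{a,v\}}(S-a)\le\rho_a(S-a)+\rho_v(S-a)\le2\rho_a(S-a)+F(S)/r .
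\]
Hence $\gamma\rho_v(S)\le(2-\gamma)\rho_{\pi(v)}(S-\pi(v))+F(S)/r$. We sum this over the at most $k$ items of $O\setminus B$. Since $\pi$ is injective, Proposition~\ref{prop:loss} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$. By enlarging $C_\gamma$, we may assume that $r$ is sufficiently large in terms of $\gamma$, and that the algorithm evaluates its output unless that output is empty. We view the algorithm as a decision tree of depth at most $N$ whose queries are $d$-feasible, nonempty, and distinct along each path. Its queries are $Q_1,Q_2,\dots$. We set $Q_0=\emptyset$ and, if it stops early, pad the list up to $Q_N$ with empty sets. Define
\begin{gather*}
\Lambda=d+\ln(rN),\qquad \eta=\frac1{\ln r},\qquad \gamma'=\gamma+4\eta\le\frac{1+\gamma}2,\qquad \kappa=\frac{1-\gamma'}{\gamma'},\qquad b=\frac{3+\kappa}{1-\gamma'},\\
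T=r^{1/(2-\gamma)},\qquad \varepsilon=T^{-\gamma'},\qquad U=\varepsilon T=\varepsilon^{-\kappa},\qquad \Delta=30U\Lambda^2 .
\end{gather*}
Then $\kappa$, $1/\kappa$ and $b$ are $O(1)$, $\eta\Lambda\ge1$, and $e^{-4}r^\nu\le U\le r^\nu=r/T$. By the \emph{gains} of a set function $H$ we mean the numbers $H(X+j)-H(X)$ with $j\notin X$. Auxiliary functions need not vanish at $\emptyset$.

\subsection{Soft minima}
For $\theta>0$, let $\sm_\theta(x_1,\dots,x_q)=-\theta\ln\sum_ie^{-x_i/\theta}$. This value lies in $[\min_ix_i-\theta\ln q,\ \min_ix_i]$ and is $1$-Lipschitz in the maximum norm.

\begin{lemma}\label{lem:soft}
(a) Suppose that at most $q$ arguments are deleted, each exceeding some retained argument by at least $g$. Then $\sm_\theta$ increases by at most $\theta qe^{-g/\theta}$.

(b) If $f_1,\dots,f_q$ are $\lambda$-weakly submodular with gains in $[\ell,\eta\theta]$, where $\ell\ge0$, then $f=\sm_\theta(f_1,\dots,f_q)$ is $(1-\eta)\lambda$-weakly submodular with gains in $[\ell,\eta\theta]$.
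\end{lemma}
\begin{proof}
Part (a) follows from $\ln(1+x)\le x$. For (b), fix $X\subseteq Y$, let $\delta_i=f_i(Y)-f_i(X)$, and let $\omega$ be the probability vector with $\omega_i\propto e^{-f_i(X)/\theta}$. Then
\[
f(Y)-f(X)=-\theta\ln\sum_i\omega_ie^{-\delta_i/\theta}.
\]
This lies between $\min_i\delta_i$ and $\max_i\delta_i$, and it is at most $\sum_i\omega_i\delta_i$ by Jensen's inequality. If $Y=X+j$, it is at least $(1-\eta)\sum_i\omega_i\delta_i$, because $-\ln x\ge1-x$ and $1-e^{-y}\ge(1-\eta)y$ for $y\in[0,\eta]$. Since $\omega$ depends only on $X$, averaging the weak submodularity inequalities of the $f_i$ proves the claim.
\end{proof}

\subsection{Envelopes}
For $p\in[0,1]$, let
\[
G(p)=(1+\varepsilon-p)^{-\kappa},\qquad \Phi(p)=G(p)-G(0)-G'(0)p .
\]
The function $\Phi$ is nonnegative, nondecreasing and convex. Moreover, $G(0)\le1$, $G'(0)\le\kappa$, $\Phi(1)\le U$ and $\Phi'(1)\ge\kappa(T-1)$. Since $(1-p)G'(p)\le\kappa G(p)$ and $\gamma'(1+\kappa)=1$,
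\begin{equation}\label{eq:phi1}
\gamma'\big(\Phi(p)+(1-p)\Phi'(p)\big)\le G(p)\le\Phi(p)+1+\kappa .
\end{equation}
Bernoulli's inequality gives $\Phi'(p)=G'(p)\big(1-(1-\frac p{1+\varepsilon})^{\kappa+1}\big)\le(\kappa+1)pG'(p)$. Also, $G'(p)\le2^{\kappa+1}G'((1-\varepsilon)p)$, because $1+\varepsilon-(1-\varepsilon)p\le2(1+\varepsilon-p)$. With $C_1=(\kappa+1)^22^{\kappa+1}$, it follows that
\begin{equation}\label{eq:phi2}
\Phi'(p)\le C_1\,p\,\big(\Phi'((1-\varepsilon)p)+1\big).
\end{equation}

The \emph{envelope} of sets $Q_0,\dots,Q_k$ with real \emph{heights} $h_0,\dots,h_k$ is
\begin{equation}\label{eq:H}
H(X)=b|X|+\max_\mu\Big\{\sum_s\mu_s\big(h_s-|X\oplus Q_s|\big)-\sum_{j\notin X}\Phi(p_j(\mu))\Big\},
\end{equation}
where $\mu$ ranges over the probability vectors on $\{0,\dots,k\}$ and $p_j(\mu)=\sum_{s:\,j\in Q_s}\mu_s$. Given $X$ and a maximizer $\mu$, write $p_j=p_j(\mu)$. Let $z_j=\Phi'(p_j)$ for $j\notin X$ and $z_j=0$ for $j\in X$. The partial derivative of the objective with respect to $\mu_s$ is the \emph{score}
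\[
\sigma_s=h_s-|X\oplus Q_s|-z(Q_s).
\]
By first-order optimality, $\mu$ is supported on indices of maximum score.

\begin{lemma}\label{lem:env}
Every envelope is $\gamma'$-weakly submodular with gains in $[2,2U]$.
\end{lemma}
\begin{proof}
Fix $X$ and $\mu,p,z$ as above. Using the same $\mu$ at $X+j$ gives
\begin{equation}\label{eq:low}
H(X+j)-H(X)\ge b-1+\Phi(p_j)\ge2 .
\end{equation}
Now let $Y\supseteq X$, let $\mu'$ be any probability vector, and write $p'_j=p_j(\mu')$. By convexity, and since $z_j\ge0$ and $p'_j\le1$,
\[
\sum_{j\notin Y}\Phi(p'_j)\ge\sum_{j\notin X}\big(\Phi(p_j)+z_j(p'_j-p_j)\big)-\sum_{j\in Y\setminus X}\big(\Phi(p_j)+z_j(1-p_j)\big).
\]
We also have $|Y\oplus Q_s|\ge|X\oplus Q_s|-|Y\setminus X|$ and $\sum_s\mu'_s\sigma_s\le\sum_s\mu_s\sigma_s$. Substituting these three bounds into Eq.~\ref{eq:H} gives
\[
H(Y)-H(X)\le\sum_{j\in Y\setminus X}\big(b+1+\Phi(p_j)+(1-p_j)\Phi'(p_j)\big).
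\]
By convexity, each summand is at most $b+1+\Phi(1)\le2U$. By Eq.~\ref{eq:phi1} and the choice of $b$, each summand times $\gamma'$ is at most $\gamma'(b+1)+1+\kappa+\Phi(p_j)\le b-1+\Phi(p_j)$. Comparing with Eq.~\ref{eq:low} finishes the proof.
\end{proof}

\subsection{Answering the queries}
Let
\begin{gather*}
B=62(1+C_1)T\Lambda^2,\qquad m=\big\lceil72(B/T)^2\ln(2N+4)\big\rceil,\qquad K=1+\big\lceil8\ln\big(4(N+1)^2(4r+1)^m\big)\big\rceil,\\
t_i=2^{i+1}KB\quad(i\ge0),\qquad u=\frac{U}{K\Lambda^2},\qquad\theta=\frac{3U}\eta,\qquad D=2b+3 .
\end{gather*}
We have $m=O(\Lambda^5)$ and $\Lambda\le K=O(\Lambda^6)$, so
\begin{equation}\label{eq:gap}
\min\{r/t_0,\ u/8\}=\Omega(r^\nu/\Lambda^8).
\end{equation}
If this minimum is below $2$, the theorem holds trivially for a large enough $C_\gamma$. We therefore assume that it is at least $2$. Let $L=O(\ln r)$ be the largest $i$ with $t_i\le2r$.

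\xhdr{Stages}
Once $Q_k$ is known, we draw its height $h_k\in\{0,T,2T,\dots\}$ independently of the past, with $\Pr[h_k\ge iT]=2^{-i}$. Round $0$ consists of the single stage $0$, whose function $H_0$ is the envelope of $Q_0$ with height $h_0$.

For $k\ge1$, let $\ell_k$ be the least integer with $h_k-\ell_k\Delta<-2r$. Round $k$ has one stage for each $\ell=\ell_k,\ell_k-1,\dots,0$. Its function is the envelope of $Q_0,\dots,Q_k$ with heights $h_0,\dots,h_{k-1},h_k-\ell\Delta$. We number all stages consecutively, write $H_\tau$ for the function of stage $\tau$, and let $\tau_k$ be the last stage of round $k$.

In the first stage of round $k\ge1$, we have $\sigma_k<-2r\le\sigma_0$ at every $X$. Maximizers then put no mass on $k$, so the envelope equals that of the previous stage. Every other stage raises one height by $\Delta$. Hence
\begin{equation}\label{eq:step}
0\le H_0(X)=(b-1)|X|+h_0,\qquad 0\le H_{\tau+1}(X)-H_\tau(X)\le\Delta .
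\end{equation}

\xhdr{Answers}
A \emph{core} at a stage of round $k$ is an intersection of between $1$ and $K$ of the sets $Q_0,\dots,Q_k$. For $1\le i\le L$, let $\mathcal Z_{\tau,i}$ consist of $\V$ and all cores at stage $\tau$ of size at least $t_i/2$. Write $\bar Z$ for the set obtained by replacing each item of $Z$ with the other item of its pair. For $1\le i\le L$, define
\begin{align*}
A_{\tau,i}(X)&=\sm_{u/\eta}\big(u|X\cap\bar Z|:\ Z\in\mathcal Z_{\tau,i}\big),\\
F_{k,i}(X)&=Di+\frac1{t_i}\,\sm_\theta\big(H_\tau(X)+A_{\tau,i}(X):\ \tau\le\tau_k\big).
\end{align*}
Finally, let
\[
F_{k,0}(X)=b|X|/t_0,\qquad F_k(X)=\sm_{\theta/t_0}\big(F_{k,i}(X):\ 0\le i\le L\big).
\]
We answer the query $Q_k$ with $F_k(Q_k)$. In particular, $Q_k$ is determined by $h_0,\dots,h_{k-1}$.

\subsection{Choosing the heights}
Let $\mathcal W$ be the set of vectors $\frac{3B}m(v_1+\dots+v_m)\in\mathbb R^\V$ in which each $v_l$ is zero or a signed standard basis vector. It has at most $(4r+1)^m$ members.

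\begin{lemma}\label{lem:heights}
With positive probability, both of the following hold.
\begin{itemize}
\item[(a)] All heights are at most $2T\Lambda$.
\item[(b)] For all $0\le i\le k\le N$ and $w\in\mathcal W$, fewer than $K$ of the numbers $y_s=h_s-|Q_i\oplus Q_s|+w(Q_s)$, $i\le s\le k$, are within $T$ of their maximum.
\end{itemize}
\end{lemma}
\begin{proof}
Property (a) fails with probability at most $(N+1)2^{-2\Lambda}\le2/r$.

For (b), fix $i$ and $w$. For $s>i$, let $M_s=\max_{i\le s'<s}y_{s'}$. Call $s$ \emph{close} if $y_s\ge M_s-T$, and \emph{clear} if $y_s>M_s+T$. Both $M_s$ and $y_s-h_s$ are determined before $h_s$ is drawn. The geometric distribution is memoryless, so conditionally on the past and on being close, $s$ is clear with probability at least $1/8$. Thus, for a fixed $s_1\ge i$, the probability that there are $K-1$ close indices after $s_1$ and that none of the first $K-1$ of them is clear is at most $(7/8)^{K-1}$.

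Suppose that $K$ indices in $[i,k]$ are within $T$ of the maximum, and let $s_1$ be the first. The other $K-1$ are close. No index in $(s_1,k]$ is clear, since its value would exceed $y_{s_1}+T$. A union bound over $i$, $s_1$ and $w$ shows that (b) fails with probability at most $(N+1)^2(4r+1)^m(7/8)^{K-1}\le1/4$.
\end{proof}

From now on we fix such heights. Each round then has at most $(2r+2T\Lambda)/\Delta+2\le r-1$ stages, so there are at most $rN\le e^\Lambda$ stages in total.

\subsection{Every large query has an early core}
\begin{lemma}\label{lem:core}
Let $X=Q_k$ with $|X|\ge t_0$. There are a stage $\tau<\tau_k$ and a core $Z$ at stage $\tau$ such that
\[
H_\tau(X)\le H_{\tau_k}(X)-\Delta,\qquad|X\setminus Z|\le t_0/2,\qquad u|X\cap\bar Z|\le U .
\]
\end{lemma}
\begin{proof}
Putting all mass on $k$ gives $H_{\tau_k}(X)\ge b|X|\ge H_0(X)+t_0-2T\Lambda\ge H_0(X)+\Delta$. Let $\tau$ be the last stage with $H_\tau(X)\le H_{\tau_k}(X)-\Delta$. By Eq.~\ref{eq:step}, $\tau<\tau_k$ and $H_{\tau_k}(X)-H_\tau(X)\le2\Delta$. Let $h'_s\le h_s$ be the heights at stage $\tau$, and let $\mu,p,z,\sigma$ refer to a maximizer for $H_\tau(X)$. Let $P$ be the support of $\mu$ and $Z=\bigcap_{s\in P}Q_s$.

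\emph{Step 1: the sets in the support are near $X$.}
At stage $\tau_k$, use the vector obtained from $(1-\varepsilon)\mu$ by adding mass $\varepsilon$ to $k$. Since $h_k\ge0$ and $\Phi$ is convex,
\[
2\Delta\ge H_{\tau_k}(X)-H_\tau(X)\ge\varepsilon\sum_s\mu_s\big(|X\oplus Q_s|-h'_s\big)+\varepsilon\sum_{j\notin X}p_j\Phi'((1-\varepsilon)p_j).
\]
As $2\Delta/\varepsilon=60T\Lambda^2$, this gives
\[
W:=\sum_s\mu_s\big(2T\Lambda-h'_s+|X\oplus Q_s|\big)+\sum_{j\notin X}p_j\Phi'((1-\varepsilon)p_j)\le62T\Lambda^2 .
\]
We have $h'_s\le2T\Lambda$ and $\sum_{j\notin X}p_j\le\sum_s\mu_s|X\oplus Q_s|$. Hence Eq.~\ref{eq:phi2} yields $\|z\|_1\le C_1W\le B$. All indices in $P$ have the same score, so every $s\in P$ satisfies
\begin{equation}\label{eq:near}
|X\oplus Q_s|\le2T\Lambda-\sigma_s=\sum_{s'}\mu_{s'}(2T\Lambda-\sigma_{s'})\le W+\|z\|_1\le B .
\end{equation}

\emph{Step 2: the support is small.}
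Let $k'$ be the round containing $\tau$, and let $P'=P\setminus\{k'\}$. We claim that $|P'|<K$. Suppose that $P'$ is nonempty, and put $i=\min P'$ and $w=2(\mathbf 1_X-\mathbf 1_{Q_i})-z$. Step 1 gives $\|w\|_1\le3B$. For $i\le s<k'$ we have $h'_s=h_s$, and therefore
\[
\sigma_s=h_s-|Q_i\oplus Q_s|+w(Q_s)+|Q_i|-|X| .
\]
Sample $v_1,\dots,v_m$ independently, each equal to $\operatorname{sign}(w_j)\mathbf 1_{\{j\}}$ with probability $|w_j|/(3B)$ for $j\in\V$, and to zero otherwise. Let $\tilde w=\frac{3B}m\sum_lv_l\in\mathcal W$. By Hoeffding's inequality, for each $s$,
\[
\Pr\big[|\tilde w(Q_s)-w(Q_s)|>T/2\big]\le2e^{-mT^2/(72B^2)}\le\frac1{N+2}.
\]
Thus some $\tilde w\in\mathcal W$ has error at most $T/2$ on all of $Q_0,\dots,Q_N$. Every $s\in P'$ maximizes $\sigma_s$, so it maximizes $h_s-|Q_i\oplus Q_s|+\tilde w(Q_s)$ over $[i,k'-1]$ up to an additive $T$. Lemma~\ref{lem:heights}(b) proves the claim. Hence $|P|\le K$, and $Z$ is a core at stage $\tau$.

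\emph{Step 3: the core is near $X$.}
By Eq.~\ref{eq:near}, $|X\setminus Z|\le KB=t_0/2$. Each $j\in Z\setminus X$ has $p_j=1$ and so $z_j\ge\kappa(T-1)$. Thus $|Z\setminus X|\le B/(\kappa(T-1))=O(\Lambda^2)$. Since $X$ is $d$-feasible,
\[
|X\cap\bar Z|=|\bar X\cap Z|\le|Z\setminus X|+|X\cap\bar X|\le O(\Lambda^2)+2d\le K\Lambda^2=U/u
\]
for large $r$.
\end{proof}

\subsection{Completing the proof}
Since $|\mathcal Z_{\tau,i}|\le(N+2)^K\le e^{K\Lambda}$, the soft minimum in $A_{\tau,i}$ is at most $(u/\eta)K\Lambda\le U$ below the true minimum. In particular, $A_{\tau,i}\ge-U$. The soft minimum over stages loses at most a further $\theta\Lambda$, and $U+\theta\Lambda\le4U\Lambda^2\le t_0$. As $H_\tau\ge0$, it follows for all $X$, all $k$ and all $i\ge1$ that
\begin{equation}\label{eq:floor}
F_{k,i}(X)\ge Di-1+\frac u{t_i}\min_{Z\in\mathcal Z_{\tau_N,i}}|X\cap\bar Z|\ge Di-1 .
\end{equation}

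\xhdr{The answers are small and almost consistent}
Let $X=Q_k$. Let $i^*$ be the largest $i\ge1$ with $t_i\le|X|$, or $0$ if there is none. In both cases $|X|<2t_{i^*}$.

For $1\le i\le i^*$, the core in Lemma~\ref{lem:core} has size at least $t_i/2$. At the stage $\tau$ given by that lemma, we therefore have
\[
H_\tau(X)+A_{\tau,i}(X)\le H_{\tau_k}(X)-\Delta+U .
\]
At every stage after $\tau_k$, the corresponding sum is at least $H_{\tau_k}(X)-U$. Since $(\Delta-2U)/\theta\ge9\Lambda$ and $\theta/t_0\le1/(40\Lambda)$, Lemma~\ref{lem:soft}(a) gives
\begin{equation}\label{eq:cons}
0\le F_{k,i}(X)-F_{N,i}(X)\le e^{\Lambda}e^{-9\Lambda}\le r^{-7}.
\end{equation}
This also holds trivially for $i=0$. Next, $H_{\tau_k}(X)\le b|X|+2T\Lambda$ and $|X|<2t_{i^*}$ imply
\[
F_{N,i^*}(X)\le F_{k,i^*}(X)\le Di^*+2b+1 ,
\]
again including the case $i^*=0$. In particular, every answer is at most $DL+2b+1=O(\ln r)$.

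By Eq.~\ref{eq:floor} and $D=2b+3$, each term with $i>i^*$ exceeds the term $i^*$ by at least $1$, both in $F_k(X)$ and in $F_N(X)$. By Lemma~\ref{lem:soft}(a), deleting these terms changes either value by at most $Le^{-40\Lambda}\le r^{-7}$. Together with Eq.~\ref{eq:cons}, this gives
\[
|F_k(Q_k)-F_N(Q_k)|\le3r^{-7}.
\]
The same deletion shows that $|F_N(\emptyset)|\le r^{-7}$.

\xhdr{The final function}
Set $F(\emptyset)=0$, set $F(Q_k)=F_k(Q_k)$ for each query made, and let $F=F_N$ on all other sets. On $F$, the algorithm receives exactly the answers above, so its output has value $O(\ln r)$.

We check weak submodularity with Lemma~\ref{lem:env} and three applications of Lemma~\ref{lem:soft}(b).
\begin{itemize}
\item Each $A_{\tau,i}$ is $(1-\eta)$-weakly submodular with gains in $[0,u]$. As $1-\eta\ge\gamma'$, each $H_\tau+A_{\tau,i}$ is $\gamma'$-weakly submodular with gains in $[2,3U]$.
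\item Each $F_{N,i}$, including $F_{N,0}$, is then $(1-\eta)\gamma'$-weakly submodular with gains in $[1/r,3U/t_0]$.
\item Hence $F_N$ is $(1-\eta)^2\gamma'$-weakly submodular with gains at least $1/r$.
\end{itemize}
Since $|F-F_N|\le\eta/(2r)$ everywhere, passing from $F_N$ to $F$ multiplies each increment between sets $X\subsetneq Y$ by a factor in $[1-\eta,1+\eta]$. So $F$ is nondecreasing, and its submodularity ratio is at least
\[
\frac{(1-\eta)^3}{1+\eta}\,\gamma'\ge(1-4\eta)\gamma'\ge\gamma .
\]

\xhdr{The optimum is large}
Choose a base $O$ uniformly at random. For a core $Z$, the quantity $|O\cap\bar Z|$ is a sum of at most $|Z|$ independent $\{0,1\}$-valued variables and has mean $|Z|/2$. By Hoeffding's inequality, it is below $|Z|/4$ with probability at most $e^{-|Z|/8}$. There are at most $e^{K\Lambda}$ cores, and $t_0/16=KB/8>K\Lambda$. Hence some base $O$ has $|O\cap\bar Z|\ge|Z|/4$ for every core of size at least $t_0/2$. The same inequality holds for $Z=\V$.

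Every member of $\mathcal Z_{\tau_N,i}$ has size at least $t_i/2$, so Eq.~\ref{eq:floor} gives $F_{N,i}(O)\ge u/8$ for $i\ge1$. Also, $F_{N,0}(O)\ge r/t_0$. The outer soft minimum and the passage to $F$ together lose at most $1$. By Eq.~\ref{eq:gap} and the assumption following it,
\[
\OPT\ge F(O)\ge\min\{r/t_0,\ u/8\}-1=\Omega(r^\nu/\Lambda^8).
\]
The output has value $O(\ln r)=O(\Lambda)$, so its ratio to $\OPT$ is $O(\Lambda^9r^{-\nu})$. \qed

\end{document}
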